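# Robust Contraction Analysis of Smooth Nonlinear Systems via Differential IQCs without Sign Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Manchester certify the incremental $L_2$ gain of an uncertain nonlinear system by differential integral quadratic constraints (IQCs) and a pointwise linear matrix inequality (LMI). They require a stable nominal system and multipliers whose diagonal blocks have prescribed signs. We remove both requirements for loops that have an equilibrium and satisfy smoothness and growth assumptions. If the LMI holds with a uniform margin for an arbitrary bounded rational multiplier, then stability of the linearization at the equilibrium implies incremental bounds on the output and the internal signals, for all pairs of trajectories. If the uncertainty is time-invariant, this test is also necessary for those bounds. In that case a second LMI certifies, for solutions starting at rest, any dynamic performance IQC whose multiplier has at most as many positive eigenvalues as there are inputs, at every frequency. Among indefinite multipliers that some stable rational system satisfies strictly, this eigenvalue condition is exactly what makes strict differential IQCs imply incremental ones for smooth time-invariant operators. We give an example that is certified by the new theorem and by no multiplier with the earlier signs.

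## I. Introduction

An integral quadratic constraint (IQC) separates the signals of a nominal system from those of an uncertainty $w=\Delta(v)$. Separation only bounds signals that are already known to have finite energy, so stability needs a further argument. Megretski and Rantzer [1] use a homotopy along $\tau\Delta$, $0\le\tau\le1$. Seiler [2] uses a "hard" factorization, valid on finite horizons. It exists when the multiplier satisfies the strict form of

$$\Pi_{vv}(j\omega)\ge0,\qquad \Pi_{ww}(j\omega)\le0\qquad\text{for all }\omega. \tag{1}$$

This route extends to parameter-varying systems [3] and to pairs of nonlinear systems [4]. For linear time-invariant nominal systems, [5] gives dissipation arguments for more general multipliers.

Contraction analysis [6] compares arbitrary trajectories by studying the linearizations along them. Wang and Manchester [7] combined it with the method of [3]. They introduced differential IQCs ($\delta$-IQCs) and showed that a pointwise linear matrix inequality (LMI) bounds the incremental $L_2$ gain of the loop. They assume that the nominal system has finite differential gain, that all multipliers satisfy (1), and that a small-gain multiplier enters with positive weight.

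Later results have related restrictions. The passage from differential to incremental dissipativity in [8] concerns constant supply rates that are concave in the output. The incremental homotopy theorem of [9] needs bounded components and a gain bound along the whole path $\tau\Delta$. The recent theorem of [10] admits an unbounded component, provided that a gap-continuous path to a stable loop is supplied and separation holds along it.

Condition (1) has a real cost. It makes the set of operators satisfying the IQC convex, and it puts zero in that set. A certificate for a family of uncertainties must then cover their averages too, and these may destabilize the loop.

In this paper we show that neither (1), nominal stability, nor a path of uncertainties is needed. We assume that the loop has an equilibrium, is continuously differentiable in the sense of Definition 1, and satisfies a growth bound. We also require a uniform margin in the LMI. The results are as follows.

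- For any bounded rational multiplier, the LMI of [7] gives global existence of solutions and incremental bounds on the output and internal signals, provided that the linearization at the equilibrium is stable. For time-invariant uncertainties this proviso is also necessary (Theorem 4(a), (b)).
- For time-invariant uncertainties and solutions starting at rest, a second LMI certifies dynamic performance criteria that need not be concave in the output. It suffices that the performance multiplier has at most as many positive eigenvalues as there are inputs (Theorem 4(c)).
- Under a feasibility assumption, and apart from positive semidefinite multipliers, this eigenvalue condition characterizes when strict $\delta$-IQCs imply incremental IQCs for smooth time-invariant operators (Theorem 1).

The proofs use several classical ideas. The study of feedback continuity through linearizations appears in [11], and global inversion by path lifting goes back to Hadamard (see [12]). We use scattering coordinates, as [13] does for incremental IQCs. Here the change of coordinates is in general noncausal and not Fréchet differentiable on $\mathcal L_2$. We invert it by alternating Newton steps with smoothing, in the spirit of [14], and time invariance supplies the derivative bound. Our counterexample adapts the oscillatory perturbations of [15].

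Section II fixes the setting. Section III relates differential and incremental IQCs. Section IV proves the main theorem, and Section V gives the example.

## II. Background

### A. Notation

Signals are defined on $[0,\infty)$ unless stated otherwise. The norm and inner product of $\mathcal L_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $u_T$ is the truncation of $u$ to $[0,T]$. We write $\mathcal X=\mathcal L_2\cap\mathcal L_\infty$, with the sum of the two norms, and $\mathcal H^1=\{u\in\mathcal L_2:\dot u\in\mathcal L_2\}$. Signals in $\mathcal H^1$ tend to zero and satisfy $\|u\|_\infty^2\le2\|u\|\|\dot u\|$.

The delay by $\sigma$, with zero padding, is $S_\sigma$. An operator is *time-invariant* if it commutes with all delays. The proper real-rational matrices without poles on the imaginary axis form $\mathbb{RL}_\infty$, and the stable ones form $\mathbb{RH}_\infty$.

A linear operator $D$ is *bounded below* if $\|Dy\|\ge c\|y\|$ for some $c>0$. By the Neumann series, invertible operators form an open set, and a norm limit of invertible operators is invertible if it is bounded below.

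### B. Regular Operators

**Definition 1.** A causal operator $F:\mathcal X\to\mathcal X$ with $F(0)=0$ is *regular* if there are bounded linear operators $\partial F(u):\mathcal L_2\to\mathcal L_2$ such that

$$F(u+\delta)-F(u)=\int_0^1\partial F(u+s\delta)\,\delta\,ds\qquad(u,\delta\in\mathcal X), \tag{2}$$

and both $F$ and $\partial F$ are uniformly continuous on bounded subsets of $\mathcal X$. Here $\partial F$ is measured in the operator norm.

On bounded subsets of $\mathcal X$, a regular operator and its derivative are bounded, so $F$ is Lipschitz there in the $\mathcal L_2$ norm. It is Fréchet $C^1$ from $\mathcal X$ to $\mathcal L_2$. By (2), compositions of regular operators are regular and obey the chain rule.

Static $C^1$ maps vanishing at zero are regular. So are causal linear operators bounded on $\mathcal L_2$ and $\mathcal L_\infty$, such as constant delays and systems in $\mathbb{RH}_\infty$. Nonsmooth elements, such as ideal saturation, are excluded.

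### C. Integral Quadratic Constraints

A *multiplier* is a matrix $\Pi\in\mathbb{RL}_\infty$ that is Hermitian on the imaginary axis. It defines the form

$$q_\Pi(u,y)=\frac1{2\pi}\int_{-\infty}^{\infty}\begin{bmatrix}\hat u\\ \hat y\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}\hat u\\ \hat y\end{bmatrix}d\omega .$$

Every multiplier factors on the axis as $\Psi^*M\Psi$, with $\Psi\in\mathbb{RH}_\infty$ and $M=M^\top$. Then $q_\Pi(u,y)=\int_0^\infty z^\top Mz\,dt$, where $z$ is the response of $\Psi$ to $(u,y)$ from the zero state. Any such factorization may be used below.

**Definition 2.** Let $\varepsilon\ge0$. A regular operator $F$ satisfies the *$\delta$-IQC* defined by $\Pi$ with margin $\varepsilon$ if

$$q_\Pi(\delta,\partial F(u)\delta)\ge\varepsilon\|\delta\|^2\qquad(u\in\mathcal X,\ \delta\in\mathcal L_2).$$

It satisfies the *incremental IQC* with margin $\varepsilon$ if

$$q_\Pi\big(u_1-u_0,F(u_1)-F(u_0)\big)\ge\varepsilon\|u_1-u_0\|^2\qquad(u_0,u_1\in\mathcal X).$$

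A constraint is *strict* if its margin is positive. If no margin is mentioned, it is zero.

## III. Differential IQC

Difference quotients show that an incremental IQC implies the $\delta$-IQC. Under (1), the converse is [7, Prop. 1], which integrates along a straight line of inputs. That argument needs concavity in the output. We integrate along a different curve.

**Theorem 1.** *Let $\Pi$ be a multiplier for operators with $n$ inputs.*

*(a) Suppose that $\Pi(j\omega)$ has at most $n$ positive eigenvalues for every $\omega$. If a regular time-invariant operator satisfies the $\delta$-IQC with margin $\varepsilon>0$, then it satisfies the incremental IQC with margin $\varepsilon$.*

*(b) Suppose that $\Pi(j\omega)$ has more than $n$ positive eigenvalues at some frequency and a negative eigenvalue at some frequency. Suppose also that some $F_0\in\mathbb{RH}_\infty$ satisfies the strict $\delta$-IQC. Then there is a regular, time-invariant, finite-dimensional system that satisfies the strict $\delta$-IQC and violates the incremental IQC.*

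In the remaining case, $\Pi\ge0$ at all frequencies and every operator satisfies the incremental IQC.

*Proof of (a). Step 1: coordinates.* Let $F$ be the operator. By time invariance, $F$ and $\partial F$ extend to signals on $\mathbb R$ that vanish near $-\infty$, with the same bounds and moduli of continuity. By density they extend to $u\in\mathcal H^1(\mathbb R)$ and $\delta\in\mathcal L_2(\mathbb R)$. Identity (2), time invariance and the $\delta$-IQC persist. We now work on $\mathbb R$.

The operator $F_0=\partial F(0)$ commutes with shifts, so it has a bounded frequency response. At each frequency define

$$\begin{bmatrix}A&B\\B^*&W\end{bmatrix}=\begin{bmatrix}I&0\\F_0&I\end{bmatrix}^*\Pi\begin{bmatrix}I&0\\F_0&I\end{bmatrix},\qquad C=W-B^*A^{-1}B. \tag{3}$$

The $\delta$-IQC at $u=0$ gives $A\ge\varepsilon I$ almost everywhere, so $C$ is well defined. Completing the square gives

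$$q_\Pi(u,F_0u+y)=\|A^{1/2}u+A^{-1/2}By\|^2+\langle y,Cy\rangle. \tag{4}$$

Thus $\Pi$ is congruent to $\operatorname{diag}(A,C)$, and the eigenvalue hypothesis gives $C\le0$. Put

$$K(u)=A^{1/2}u+A^{-1/2}B\,(F(u)-F_0u),\qquad N(u)=(-C)^{1/2}(F(u)-F_0u).$$

By (4), the $\delta$-IQC reads

$$\varepsilon\|\delta\|^2+\|\partial N(u)\delta\|^2\le\|\partial K(u)\delta\|^2, \tag{5}$$

and we have to prove

$$\varepsilon\|u_1-u_0\|^2+\|N(u_1)-N(u_0)\|^2\le\|K(u_1)-K(u_0)\|^2. \tag{6}$$

The operators $\partial K(u)$ depend continuously on $u\in\mathcal H^1$ and are bounded below by (5). Since $\partial K(0)=A^{1/2}$ is invertible, they are all invertible, and $\|\partial K(u)^{-1}\|\le\gamma:=\varepsilon^{-1/2}$.

On a bounded subset of $\mathcal H^1$, closeness in $\mathcal L_2$ implies closeness in $\mathcal X$. Hence, uniformly on such a set, as $\|\tilde u-u\|\to0$,

$$\|\partial K(\tilde u)-\partial K(u)\|\to0,\qquad K(\tilde u)-K(u)=\partial K(u)(\tilde u-u)+o(\|\tilde u-u\|). \tag{7}$$

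The same holds for $N$. Taking $\tilde u=S_\sigma u$ with $\sigma\to0$ shows that $K(u)\in\mathcal H^1$ and

$$\tfrac{d}{dt}K(u)=\partial K(u)\dot u. \tag{8}$$

*Step 2: local inversion.* Fix $R>0$ and give the sets

$$Y=\{a\in\mathcal H^1:\|\dot a\|\le R\},\qquad X=\{u\in\mathcal H^1:K(u)\in Y\}$$

the $\mathcal L_2$ metric. By (8), $\|\dot u\|\le\gamma R$ on $X$. Derivative bounds survive $\mathcal L_2$ limits, so (7) shows that $X$ is complete and that $K$ is continuous on it. It also shows that near each point of $X$,

$$\|\tilde u-u\|\le2\gamma\|K(\tilde u)-K(u)\|. \tag{9}$$

We prove that $K:X\to Y$ is open, and hence a local homeomorphism.

Fix $\bar u\in X$ and let $\mathcal U=\{u:\|u-\bar u\|\le1,\ \|\dot u\|\le2\gamma R\}$. Suppose that $u\in\mathcal U$, $a\in Y$ and $\|a-K(u)\|\le2R\tau$. Take a Newton step, followed by a moving average:

$$\delta=\partial K(u)^{-1}(a-K(u)),\qquad y=u+\delta,\qquad u^+=\frac1\tau\int_0^\tau S_\sigma y\,d\sigma .$$

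For $0\le\sigma\le\tau$, both $\|\delta\|$ and $\|S_\sigma u-u\|$ are at most $2\gamma R\tau$. Time invariance gives $\partial K(S_\sigma u)S_\sigma=S_\sigma\partial K(u)$. Therefore (7) yields

$$\partial K(u)(S_\sigma u-u)=S_\sigma K(u)-K(u)+o(\tau),$$
$$\partial K(u)S_\sigma\delta=S_\sigma(a-K(u))+o(\tau).$$

The errors are uniform in $u$, $a$ and $\sigma$ as $\tau\to0$. Adding these equations and subtracting $\partial K(u)\delta=a-K(u)$ gives

$$\partial K(u)(S_\sigma y-y)=S_\sigma a-a+o(\tau). \tag{10}$$

Since $\|S_\sigma a-a\|\le R\sigma$, we have $\|S_\sigma y-y\|\le2\gamma R\tau$ for small $\tau$. The derivative of $u^+$ is $(y-S_\tau y)/\tau$. Hence

$$\|\dot u^+\|\le2\gamma R,\qquad\|u^+-u\|\le4\gamma R\tau .$$

We can now apply (7) to $u^+$ and $u$. Together with the average of (10) over $\sigma$, it gives

$$\|K(u^+)-a\|=\|\partial K(u)(u^+-y)\|+o(\tau)\le\tfrac12R\tau+o(\tau)\le R\tau .$$

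So the step halves the residual bound and preserves the derivative bound.

Let $a\in Y$ be close to $K(\bar u)$. Start at $\bar u$ with $\tau=\|a-K(\bar u)\|/(2R)$, and halve $\tau$ after each step. The total displacement is at most $4\gamma\|a-K(\bar u)\|$, so the iterates stay in $\mathcal U$. They converge in $\mathcal L_2$ to a solution $u\in\mathcal U$ of $K(u)=a$, within that distance of $\bar u$. This proves openness.

*Step 3: integration.* Every Lipschitz path in $Y$ lifts through $K$ from any preimage of its initial point. Indeed, by (9) a partial lift is Lipschitz with at most $2\gamma$ times the constant of the path. It therefore has an endpoint in the complete space $X$, from which it continues.

Given $u_0,u_1\in\mathcal H^1$, put $a_i=K(u_i)$. By (8), we can choose $R$ so that the Lipschitz path $K(u_0+s(u_1-u_0))$ lies in $Y$. Its convex combinations with the straight path $a_0+s(a_1-a_0)$ are Lipschitz paths in $Y$ with the same endpoints.

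We apply the monodromy theorem [16, Thm. 4.10]: for a local homeomorphism of Hausdorff spaces, if all paths of a homotopy with fixed endpoints lift from a common point, then the lifts have a common endpoint. Thus the lift $u_s$ of the straight path joins $u_0$ to $u_1$.

By (7), $u_s$ and $N(u_s)$ are $C^1$ curves in $\mathcal L_2$, and $\partial K(u_s)\partial_su_s=a_1-a_0$. Now (5) gives

$$\varepsilon\|\partial_su_s\|^2+\|\partial_sN(u_s)\|^2\le\|a_1-a_0\|^2 .$$

Integration in $s$ and Jensen's inequality prove (6). Finally, each signal in $\mathcal X$ is the $\mathcal L_2$ limit of an $\mathcal X$-bounded sequence of smooth signals compactly supported in $(0,\infty)$. The incremental IQC passes to this limit. ∎

*Proof of (b). Step 1: the system.* Define $A,B,W,C$ by (3) with the given $F_0$. They are bounded and continuous in $\omega$, and $A$ is uniformly positive definite. The hypotheses give frequencies $\omega_+$ and $\omega_-$ at which $C$ has a positive and a negative eigenvalue, respectively. By continuity and conjugate symmetry, we may take $\omega_\pm>0$ and $\omega_+\notin\{\omega_-,3\omega_-\}$. Set

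$$\nu_0=0,\qquad\nu_1=\tfrac12(\omega_++\omega_-),\qquad\nu_2=\tfrac12(\omega_+-\omega_-).$$

Then $0,\nu_1,|\nu_2|,\omega_-$ are distinct.

Choose $\varepsilon>0$ so small that $A-2\varepsilon I$ is uniformly positive definite and

$$C_\varepsilon=W-B^*(A-2\varepsilon I)^{-1}B$$

still has a positive eigenvalue at $\omega_+$. We have $C_\varepsilon\le C$ and, as in (4),

$$q_\Pi(\delta,F_0\delta+y)\ge2\varepsilon\|\delta\|^2+\langle y,C_\varepsilon y\rangle. \tag{11}$$

Choose a complex vector $y_-$ with $y_-^*C(j\omega_-)y_-=-1$, and put $u_-=-(A^{-1}B)(j\omega_-)y_-$. Then choose $y_+$ so that

$$y_+^*C_\varepsilon(j\omega_+)y_+=-y_-^*C_\varepsilon(j\omega_-)y_-=:\mu>0 .$$

Fix a unit vector $b\in\mathbb R^n$ and a number $L>0$ with $L^2/2>b^\top A(0)b$. Let $\beta\ne0$ be smooth and supported in $(0,1)$, with $|\beta|\le1$ and $\int\beta=0$. Define

$$\varphi_+(r)=L\frac{\int_0^r\beta}{\int_0^1\beta^2},\qquad\varphi_-(r)=L\frac{\int_0^r\beta^2}{\int_0^1\beta^2}.$$

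Then $|\varphi_-'|\le|\varphi_+'|$, $\varphi_\pm(0)=\varphi_+(1)=0$ and $\varphi_-(1)=L$. Let $\operatorname{sat}$ be a smooth bounded function that equals the identity on $[-5,5]$ and has $|\operatorname{sat}'|\le1$. For small $\eta,\kappa>0$, consider

$$\dot\zeta_k=(j\nu_k-\kappa)\zeta_k+\kappa\operatorname{sat}(b^\top u),\qquad\zeta_k(0)=0,\qquad k=0,1,2,$$

$$F(u)=F_0u+\eta\operatorname{Re}\big[\varphi_+(\zeta_0/\eta)\,\zeta_1\zeta_2\,y_++\varphi_-(\zeta_0/\eta)\,\zeta_1\bar\zeta_2\,y_-\big].$$

The state $\zeta_0$ is real. The operator $F$ is composed of stable filters and smooth static maps, so it is regular and time-invariant.

*Step 2: the $\delta$-IQC holds.* Put $\xi_k=e^{-j\nu_kt}\zeta_k$. For every input,

$$|\xi_k|\le\sup|\operatorname{sat}|,\qquad|\dot\xi_k|\le2\kappa\sup|\operatorname{sat}|.$$

The variations caused by an input variation $\delta$ satisfy $\|\delta_{\xi_k}\|\le\|\delta\|$ and $\|\dot\delta_{\xi_k}\|\le2\kappa\|\delta\|$. We have $\partial F(u)\delta=F_0\delta+y$, where

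$$y=\operatorname{Re}\big[m_+e^{j\omega_+t}y_++m_-e^{j\omega_-t}y_-\big],$$

$$m_+=\varphi_+'(\xi_0/\eta)\,\xi_1\xi_2\,\delta_{\xi_0}+\eta\,\varphi_+(\xi_0/\eta)(\xi_2\delta_{\xi_1}+\xi_1\delta_{\xi_2}).$$

The formula for $m_-$ has $\varphi_-$ in place of $\varphi_+$, with $\xi_2$ and $\delta_{\xi_2}$ conjugated.

The first term of $m_+$ dominates that of $m_-$ pointwise in modulus. Hence

$$\|m_\pm\|\le c\|\delta\|,\qquad\|m_+\|^2-\|m_-\|^2\ge-c\eta\|\delta\|^2,\qquad\|\dot m_\pm\|\le c_\eta\kappa\|\delta\|.$$

The constants do not depend on $u$, $\delta$ or $\kappa$, and $c$ does not depend on $\eta\le1$.

Since $m_\pm(0)=0$, the energy of $m_\pm$ outside $|\omega|\le\sqrt\kappa$ is at most $c_\eta^2\kappa\|\delta\|^2$. Thus $y$ concentrates near the four distinct frequencies $\pm\omega_+,\pm\omega_-$. As $C_\varepsilon$ is bounded and continuous,

$$\langle y,C_\varepsilon y\rangle=\tfrac\mu2\big(\|m_+\|^2-\|m_-\|^2\big)+o(1)\|\delta\|^2\qquad(\kappa\to0),$$

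uniformly in $u$ and $\delta$. Fix $\eta$ with $\mu c\eta\le\varepsilon$ and $\eta(1+L|u_-|)\le1$. By (11), $F$ satisfies the $\delta$-IQC with margin $\varepsilon$ for all small $\kappa$.

*Step 3: the incremental IQC fails.* On $[0,T]$, take

$$u_0=2(\cos\nu_1t+\cos\nu_2t)\,b,\qquad u_1=u_0+\eta\big(b+L\operatorname{Re}[u_-e^{j\omega_-t}]\big),$$

and let both inputs vanish afterwards. On these inputs $\operatorname{sat}$ acts as the identity.

The $k$th filter has frequency response $1$ at $\nu_k$ and $O(\kappa)$ at every other fixed frequency. Up to transients and $O(\kappa)$ errors, both inputs therefore give $\zeta_1=e^{j\nu_1t}$ and $\zeta_2=e^{j\nu_2t}$. They give $\zeta_0=0$ and $\zeta_0=\eta$, respectively. In the same sense,

$$F(u_1)-F(u_0)=F_0(u_1-u_0)+\eta L\operatorname{Re}[y_-e^{j\omega_-t}]\quad\text{on }[0,T].$$

For fixed $\kappa$, the energy of the transients after times $0$ and $T$ is bounded independently of $T$. Using (4) at the frequencies $0$ and $\pm\omega_-$, we obtain

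$$\limsup_{T\to\infty}\frac1T\,q_\Pi\big(u_1-u_0,F(u_1)-F(u_0)\big)\le\eta^2\Big(b^\top A(0)b-\frac{L^2}2\Big)+O(\kappa).$$

This is negative for small $\kappa$. ∎

A constraint with margin zero for $\Pi$ is the same as one with margin $\varepsilon$ for $\Pi+\operatorname{diag}(\varepsilon I,0)$. This gives a non-strict version of part (a).

**Corollary 2.** *Suppose that, for some $\varepsilon>0$, the matrix $\Pi(j\omega)+\operatorname{diag}(\varepsilon I_n,0)$ has at most $n$ positive eigenvalues for all $\omega$. Then the $\delta$-IQC and the incremental IQC are equivalent for regular time-invariant operators with $n$ inputs.*

The hypothesis holds when the output block of $\Pi$ is negative semidefinite. It also holds when $\Pi$ is nonsingular on the extended imaginary axis and has $n$ positive eigenvalues.

## IV. Robust Contraction Analysis

### A. Problem Statement

We study the interconnection of [7]:

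$$\dot x=f(x,w,d),\qquad v=g(x,w,d),\qquad e=h(x,w,d),\qquad w=\Delta(v). \tag{12}$$

Here $x(t)\in\mathbb R^{n_x}$ is the state, $d(t)\in\mathbb R^{n_d}$ is the disturbance, and $e$ is the performance output. Inputs and solutions are locally bounded, and causal operators act on them through truncation.

**Assumption 1.** The maps $f,g,h$ are $C^1$ and vanish at the origin, and $\Delta$ is regular. There is a regular operator $\Gamma$ such that, for $(x,d)\in\mathcal X$ and on every interval $[0,T]$, the equation $w=\Delta(g(x,w,d))$ has the unique bounded solution $w=\Gamma(x,d)$.

The condition on $\Gamma$ is automatic when $g$ does not depend on $w$.

**Assumption 2.** There is a $C^1$ function $U$ with compact sublevel sets such that, everywhere,

$$\frac{\partial U}{\partial x}f(x,w,d)\le|x|^2+|w|^2+|d|^2 .$$

This bounds growth and allows unstable nominal systems. It holds if $x^\top f\le c(|x|^2+|w|^2+|d|^2)$, and in particular if $f$ is globally Lipschitz. It also holds if the nominal system has finite $L_2$ gain with a proper $C^1$ storage function.

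Under Assumption 1, the loop is

$$\dot x=\Phi(x,d):=f(x,\Gamma(x,d),d),$$

and $\Phi$ is a regular operator. For two solutions on $[0,T]$ with the same data, causality and the Lipschitz property give $|x(t)-\tilde x(t)|^2\le c\int_0^t|x-\tilde x|^2$. So solutions are unique, by Gronwall's inequality.

**Definition 3.** The loop is *linearly stable at the origin* if the solution of

$$\dot y=\partial\Phi(0,0)(y,0)+r$$

lies in $\mathcal L_2$, and hence in $\mathcal H^1$, for every $y(0)$ and every $r\in\mathcal L_2$.

For time-invariant $\Delta$, this is a question about a single linear time-invariant loop.

### B. Robust Performance Condition

Let $\Pi=\Psi^*M\Psi$ be a multiplier for $(v,w)$, and let $\Pi_p=\Psi_p^*M_p\Psi_p$ be one for $(d,e)$. The gain bound $\alpha$ corresponds to

$$\Pi_p=\operatorname{diag}(\alpha^2I,-I),\qquad\Psi_p=I. \tag{13}$$

Linearize $f,g,h$ at $\rho=(x,w,d)$. Feed $(\delta_v,\delta_w)$ and $(\delta_d,\delta_e)$ into stable realizations of $\Psi$ and $\Psi_p$, with joint state $\delta_\psi$ and outputs $z$ and $z_p$. The extended state $\delta_\chi=(\delta_x,\delta_\psi)$ obeys an equation

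$$\dot\delta_\chi=\mathcal A(\rho)\delta_\chi+\mathcal B_w(\rho)\delta_w+\mathcal B_d(\rho)\delta_d .$$

We seek a symmetric $C^1$ matrix function $P(x)$ and a number $\varepsilon>0$ such that

$$\begin{aligned}&\delta_\chi^\top\dot P\delta_\chi+2\delta_\chi^\top P(\mathcal A\delta_\chi+\mathcal B_w\delta_w+\mathcal B_d\delta_d)+z^\top Mz-z_p^\top M_pz_p\\&\qquad\le-\varepsilon\big(|\delta_\chi|^2+|\delta_w|^2+|\delta_d|^2\big)\end{aligned} \tag{14}$$

for all $\rho,\delta_\chi,\delta_w,\delta_d$. Here $\dot P=\sum_i(\partial P/\partial x_i)f_i(\rho)$.

With (13) and $\Pi=\sum_k\lambda_k\Pi_k$, this is the pointwise LMI of [7] with a uniform margin. We impose no sign on $P$ or on any block of $\Pi$. Let $P_{11}$ be the block of $P$ belonging to $\delta_x$, and define

$$E(\xi_0,\xi_1)=\inf_c\int_0^1(\partial_sc)^\top P_{11}(c)\,\partial_sc\,ds,$$

where $c$ ranges over the $C^1$ paths from $\xi_0$ to $\xi_1$. When $P_{11}>0$, this is the squared Riemannian distance.

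Call a solution *admissible* if $x\in\mathcal H^1$ and $d\in\mathcal X$. The first estimate applies only to variations already known to have finite energy.

**Proposition 3.** *Let Assumption 1 and (14) hold, and let $\Delta$ satisfy the $\delta$-IQC defined by $\Pi$. Let $(x,d)$ be admissible, and let $\delta_x\in\mathcal H^1$ and $\delta_d,r\in\mathcal L_2$ satisfy*

$$\dot\delta_x=\partial\Phi(x,d)(\delta_x,\delta_d)+r .$$

*Put $\delta_w=\partial\Gamma(x,d)(\delta_x,\delta_d)$, $\delta_\psi(0)=0$ and $\bar p=\sup_t|P(x(t))|$. Then*

$$\begin{aligned}\varepsilon\big(\|\delta_\chi\|^2+\|\delta_w\|^2+\|\delta_d\|^2\big)\le{}&q_{\Pi_p}(\delta_d,\delta_e)+\delta_x(0)^\top P_{11}(x(0))\delta_x(0)\\&+2\bar p\,\|\delta_\chi\|\|r\|.\end{aligned} \tag{15}$$

*Proof.* The signal $\rho$ is bounded, so the Jacobians along it are bounded. The filters are stable, so $\delta_\chi\in\mathcal H^1$. Thus $V=\delta_\chi^\top P(x)\delta_\chi$ tends to zero. Its derivative equals the first two terms of (14) plus $2\delta_\chi^\top P\operatorname{col}(r,0)$. The chain rule gives $\delta_w=\partial\Delta(v)\delta_v$, and hence $\int_0^\infty z^\top Mz\,dt\ge0$. Integrating (14) over $[0,\infty)$ gives (15). ∎

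The main theorem carries finite energy from the origin to all other data.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $\Delta$ satisfy the $\delta$-IQC defined by an arbitrary multiplier $\Pi$, and let (14) hold with (13).*

*(a) Suppose that the loop is linearly stable at the origin. Then $P_{11}(x)>0$ for all $x$. For every initial state and every locally bounded $d$, there is a unique solution on $[0,\infty)$. Any two solutions satisfy, for all $T>0$,*

$$\begin{aligned}&\|(e_1-e_0)_T\|^2+\varepsilon\|(x_1-x_0)_T\|^2+\varepsilon\|(w_1-w_0)_T\|^2\\&\qquad\le\alpha^2\|(d_1-d_0)_T\|^2+E(x_0(0),x_1(0)).\end{aligned} \tag{16}$$

*In particular, the incremental $L_2$ gain is at most $\alpha$.*

*(b) If $\Delta$ is time-invariant, the conclusion of (a) holds only if the loop is linearly stable at the origin.*

*(c) Let $\Delta$ be time-invariant and the loop linearly stable at the origin. Let $\tilde\Pi_p$ be a performance multiplier with at most $n_d$ positive eigenvalues at every frequency. Suppose that (14) also holds for data $(\tilde P,\tilde\Pi,\tilde\Pi_p,\tilde\varepsilon)$, where $\Delta$ satisfies the $\delta$-IQC defined by $\tilde\Pi$. Then any two solutions with zero initial state and inputs $d_0,d_1\in\mathcal X$ satisfy*

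$$q_{\tilde\Pi_p}(d_1-d_0,e_1-e_0)\ge\tilde\varepsilon\|d_1-d_0\|^2 .$$

*Proof of (a). Step 1: a lower bound.* Write the data as $p=(\xi,d)\in\mathbb R^{n_x}\times\mathcal X$. The admissible solutions are the zeros of the $C^1$ map

$$(x,p)\mapsto\big(x(0)-\xi,\ \dot x-\Phi(x,d)\big)\in\mathbb R^{n_x}\times\mathcal L_2,\qquad x\in\mathcal H^1 .$$

Its derivative in $x$ is

$$D_{x,d}\,y=\big(y(0),\ \dot y-\partial\Phi(x,d)(y,0)\big).$$

Let $(x,d)$ be admissible and let $D_{x,d}\,y=(y(0),r)$. Apply (15) with $\delta_x=y$ and $\delta_d=0$. Since $q_{\Pi_p}(0,\delta_e)\le0$,

$$\varepsilon\|\delta_\chi\|^2\le\bar p\,|y(0)|^2+2\bar p\,\|\delta_\chi\|\|r\| .$$

Hence $\|y\|\le c(|y(0)|+\|r\|)$, and the equation for $y$ gives a similar bound on $\|\dot y\|$. So $D_{x,d}$ is bounded below on $\mathcal H^1$. The constant is uniform over any $\mathcal X$-bounded set of admissible solutions.

*Step 2: continuation.* Let $\mathcal G$ be the set of data $p$ that have an admissible solution $x(p)$ at which $D_{x,d}$ is invertible. Linear stability says that $D_{0,0}$ is onto, so $0\in\mathcal G$. By the implicit function theorem and uniqueness of solutions, $\mathcal G$ is open and $p\mapsto x(p)\in\mathcal H^1$ is $C^1$ on it. Its derivative in the direction $(\delta_\xi,\delta_d)$ is

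$$\delta_x=D_{x,d}^{-1}\big(\delta_\xi,\ \partial\Phi(x,d)(0,\delta_d)\big). \tag{17}$$

Proposition 3 with $r=0$ gives

$$\|\delta_e\|^2+\varepsilon\|\delta_x\|^2+\varepsilon\|\delta_w\|^2\le\alpha^2\|\delta_d\|^2+\delta_\xi^\top P_{11}(\xi)\delta_\xi . \tag{18}$$

Fix $p=(\xi,d)$, and suppose that $sp\in\mathcal G$ for $0\le s<s_*\le1$. Write $x_s,w_s$ for the corresponding signals. Integrating (18) in $s$ gives

$$\varepsilon\big(\|x_s\|^2+\|w_s\|^2\big)\le\alpha^2\|d\|^2+|\xi|^2\max_{0\le\sigma\le1}|P_{11}(\sigma\xi)| . \tag{19}$$

Assumption 2 gives

$$U(x_s(t))\le U(s\xi)+\|x_s\|^2+\|w_s\|^2+\|d\|^2\qquad(t\ge0). \tag{20}$$

Thus the signals $x_s$ are bounded in $\mathcal X$.

By Step 1 and (17), the curve $s\mapsto x_s$ is Lipschitz in $\mathcal H^1$. Its limit at $s_*$ is an admissible solution with data $s_*p$. At this solution, $D$ is a norm limit of invertible operators and is bounded below by Step 1. It is therefore invertible, and $s_*p\in\mathcal G$. Since $\mathcal G$ is open, the whole segment lies in $\mathcal G$. Hence $\mathcal G=\mathbb R^{n_x}\times\mathcal X$.

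*Step 3: the incremental bound.* Inequality (18) now holds for all data. Taking $\delta_d=0$ and $\delta_\xi\ne0$ gives $\delta_\xi^\top P_{11}(\xi)\delta_\xi\ge\varepsilon\|\delta_x\|^2>0$.

For locally bounded $d$, the solution with input $d_T\in\mathcal X$ solves (12) on $[0,T]$. These solutions are consistent by uniqueness, so they define a solution on $[0,\infty)$.

Given two solutions and $T>0$, choose a $C^1$ path $c$ between their initial states. Apply (18) along the data

$$\big(c(s),\ (d_0+s(d_1-d_0))_T\big),\qquad0\le s\le1 .$$

Integrate in $s$, apply Jensen's inequality, restrict to $[0,T]$, and take the infimum over $c$. This gives (16).

*Proof of (b).* Let $x^s,w^s$ be the solution with $d=0$ and $x(0)=s\xi$. Comparison with the zero solution in (16) gives $\|x^s\|+\|w^s\|=O(s)$ as $s\to0$. By Assumption 2, the signals $x^s$ are uniformly bounded. Hence $\|\dot x^s\|=\|\Phi(x^s,0)\|=O(s)$, and $x^s=O(s)$ in $\mathcal H^1$. It follows that

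$$D_{0,0}(x^s/s)\to(\xi,0).$$

Step 1 did not use linear stability, so $D_{0,0}$ is bounded below and has closed range. This range therefore contains every $(\xi,0)$. Writing $\Lambda y=\partial\Phi(0,0)(y,0)$, we obtain a matrix signal $Z\in\mathcal H^1$ with $Z(0)=I$ and $\dot Z=\Lambda Z$.

Since $\Delta$ is time-invariant, so is $\Gamma$, by uniqueness, and hence so is $\Lambda$. Thus $\Lambda$ commutes with convolution by scalar $\mathcal L_1$ functions. For $r\in\mathcal L_1\cap\mathcal L_2$, the signal $y=Z*r$ lies in $\mathcal H^1$ and satisfies

$$y(0)=0,\qquad\dot y=r+(\Lambda Z)*r=r+\Lambda y .$$

So the range of $D_{0,0}$ contains $\mathbb R^{n_x}\times(\mathcal L_1\cap\mathcal L_2)$. Being closed, it is the whole space. This is linear stability.

*Proof of (c).* Fix $\xi=0$. By (19) and (20), the map $d\mapsto x$ sends bounded subsets of $\mathcal X$ to bounded subsets of $\mathcal X$. On such a set of inputs, $D_{x,d}^{-1}$ is uniformly bounded by Step 1. So (17) shows that $d\mapsto x$ is Lipschitz into $\mathcal H^1$ there.

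Formula (17) also defines a bounded operator on all $\delta_d\in\mathcal L_2$. It depends uniformly continuously on $d$ in bounded sets, because $\partial\Phi$ is uniformly continuous and the inverses are uniformly bounded. Uniqueness of solutions gives causality and time invariance. Hence $d\mapsto x$ is regular and time-invariant, and by composition so is $d\mapsto e$.

Apply Proposition 3 to the second LMI, with $r=0$ and $\delta_x(0)=0$. It shows that $d\mapsto e$ satisfies the $\delta$-IQC defined by $\tilde\Pi_p$ with margin $\tilde\varepsilon$. Theorem 1(a) completes the proof. ∎

Fixing one solution in (16) gives the global $L_2$ gain of [7] with respect to any reference. If $x_i,w_i,d_i$ are bounded and $d_1-d_0\in\mathcal L_2$, then (16) and Barbalat's lemma give $x_1(t)-x_0(t)\to0$. Part (b) concerns the stability test, given the LMI. We do not claim that the LMI itself is necessary.

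Under the earlier sign conditions, nominal stability makes the test automatic.

**Corollary 5.** *Under the hypotheses of Theorem 4, suppose that $\Pi$ satisfies (1) and that $\partial f/\partial x$ is Hurwitz at the origin. Then the loop is linearly stable at the origin, and (16) holds.*

*Proof.* We apply the homotopy argument of [1] to the linearization. Let $G_0$ be the linearized nominal map from $w$ to $v$, and let $\Delta_0=\partial\Delta(0)$. By (1), the operator $\tau\Delta_0$ satisfies the IQC for all $\tau\in[0,1]$. Integrating (14) at $\rho=0$ gives $q_\Pi(G_0w,w)\le-\varepsilon\|w\|^2$. For $r=(I-\tau\Delta_0G_0)w$, we therefore have

$$0\le q_\Pi(G_0w,w-r)\le-\varepsilon\|w\|^2+c\big(\|w\|\|r\|+\|r\|^2\big).$$

So $I-\tau\Delta_0G_0$ is bounded below uniformly in $\tau$. Finitely many Neumann series steps from $\tau=0$ show that $I-\Delta_0G_0$ has a bounded causal inverse.

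For a solution $y$ in Definition 3, the signal $w=\partial\Gamma(0,0)(y,0)$ satisfies $(I-\Delta_0G_0)w=\Delta_0v_0$. Here $v_0\in\mathcal L_2$ is the nominal response to the initial state and the forcing. Hence $w\in\mathcal L_2$, and so $y\in\mathcal L_2$. ∎

## V. Illustrative Example

Consider an integrator in parallel with a nonlinear lag, a structure also used in [10]. We close the loop through an unknown constant rotation:

$$\dot x_1=d-w,\qquad\dot x_2=-x_2-\phi(x_2)+d-w,\qquad v=e=x_1+x_2,\qquad w=R_\theta v .$$

Here $x_1,x_2,d\in\mathbb R^2$, and $R_\theta$ is the rotation by an angle $|\theta|\le\pi/2$. The map $\phi$ is $C^1$, vanishes at zero, and has a Jacobian $J$ with $J+J^\top\ge0$ and $|J|\le1$. The componentwise $\tanh$ is one such map. Assumptions 1 and 2 hold.

*No multiplier with $\Pi_{ww}\le0$ certifies this family.* If such a multiplier is valid for $R_{\pi/2}$ and $R_{-\pi/2}$, then by concavity it is valid for their average $\Delta=0$. Suppose that (14) holds for some $P(x)$ and $\alpha$. Proposition 3, applied to $\Delta=0$ along the zero solution, gives $\varepsilon\|\delta_x\|^2\le\alpha^2\|\delta_d\|^2$ for all $\mathcal H^1$ variations starting at zero.

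Take $\delta_{x_1}(t)=\beta(t/T)$, with $\beta\ne0$ smooth and supported in $(0,1)$, and $\delta_d=\dot\delta_{x_1}$. The resulting $\delta_{x_2}$ lies in $\mathcal H^1$. As $T\to\infty$, the left side diverges and the right side tends to zero, a contradiction.

*A multiplier without the sign conditions does.* Take

$$\Pi(j\omega)=\begin{bmatrix}k(\omega)I&57I\\57I&-k(\omega)I\end{bmatrix},\qquad k(\omega)=1-\frac9{1+\omega^2}.$$

Both conditions in (1) fail for $\omega^2<8$. Rotations preserve the norm at each frequency, so

$$q_\Pi(v,R_\theta v)=114\cos\theta\,\|v\|^2\ge0 .$$

To verify (14), we omit the symbol $\delta$ from the variations. With the filters $\dot\psi_v=-\psi_v+v$ and $\dot\psi_w=-\psi_w+w$,

$$z^\top Mz=114\,v^\top w+|v|^2-|w|^2+9\big(|\psi_w|^2-|\psi_v|^2\big).$$

Put $y_1=x_2+\psi_w$ and $y_2=x_1-x_2-\psi_v$. Then

$$\dot y_1=-y_1-Jx_2+d,\qquad\dot y_2=-y_2+(J-I)x_2,\qquad v=\psi_v+2x_2+y_2 .$$

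The bounds on $J$ give

$$\begin{aligned}\tfrac d{dt}|x|^2+2v^\top w&\le2v^\top d-2|x_2|^2,\\ \tfrac d{dt}|y_1|^2&\le-|y_1|^2+2|x_2|^2+2|d|^2,\\ \tfrac d{dt}|y_2|^2&\le-|y_2|^2+2|x_2|^2,\\ 9\big(|\psi_w|^2-|\psi_v|^2\big)&\le-3|v|^2+54|x_2|^2+18|y_1|^2+9|y_2|^2 .\end{aligned}$$

Let $P$ be the constant matrix of $V=57|x|^2+19|y_1|^2+10|y_2|^2$. Then

$$\dot V+z^\top Mz+|e|^2\le114\,v^\top d-|v|^2-2|x_2|^2-|y_1|^2-|y_2|^2-|w|^2+38|d|^2 .$$

The variables $(v,x_2,y_1,y_2)$ are coordinates for the extended state, and $57^2+38<60^2$. So (14) holds with $\alpha=60$. The constants were chosen for checking by hand and are not optimized.

Finally, the unforced linearization at the origin satisfies $\frac d{dt}|x|^2\le-2|x_2|^2$. If $x_2\equiv0$, then $w\equiv0$, so $v\equiv0$ and $x_1\equiv0$. By LaSalle's principle, its state matrix is Hurwitz. Theorem 4 therefore bounds the incremental gain by $60$ for all these $\phi$ and $\theta$.

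## VI. Conclusion

Under Assumptions 1 and 2, the pointwise LMI of [7], with a uniform margin, remains a valid certificate for arbitrary bounded rational multipliers and unstable nominal systems. The only additional test is stability of the linearization at the origin. For time-invariant uncertainties that test is necessary for (16), and the method extends to dynamic performance criteria under the eigenvalue condition of Theorem 1. Whether the sign conditions can also be removed for nonsmooth uncertainties is not settled here.
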